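\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{\bf An exact central limit theorem for stopped sums of bounded
martingale differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\sc Abstract:} Consider martingale differences with a known bound
and a divergent sum of conditional variances. For each $n$ we construct
predictable weights for which the weighted sum has exactly the normal law of
variance $n$. The weights depend on the observed values only, and not on the
law of the martingale. They equal one up to a stopping time at which the
quadratic variation is $n+O(\sqrt n)$ in $L^1$, and the remaining terms
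contribute $O(1)$ in every $L^p$, $p<\infty$. The stopped sum therefore
converges at the rate $n^{-1/2}$. Allowing randomization, we also obtain a
Skorokhod embedding which does not use the law of the martingale and whose
error has exactly a Laplace law. Neither exact statement extends to
martingales for which only the conditional third moments are bounded.

\begin{center}\bf Un th\'eor\`eme limite central exact pour les sommes
arr\^et\'ees de diff\'erences de martingale born\'ees\end{center}

\noindent{\sc R\'esum\'e:} Pour des diff\'erences de martingale de borne connue
dont la somme des variances conditionnelles diverge, nous construisons, sans
utiliser leur loi, des poids pr\'evisibles qui rendent la somme exactement
gaussienne. Nous obtenons aussi un plongement de Skorokhod randomis\'e, dont
l'erreur suit une loi de Laplace.

\section{Introduction}

Let $(X_k)_{k\ge1}$ be square integrable random variables adapted to a
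filtration $(\F_k)_{k\ge0}$, with $\E(X_k|\F_{k-1})=0$. We write $\Phi$ for the
standard normal distribution function and put
$$S_k=\sum_{i=1}^kX_i,\qquad \sigma_{k-1}^2=\E(X_k^2|\F_{k-1}),\qquad
\langle S\rangle_k=\sum_{i=1}^k\sigma_{i-1}^2,\qquad [S]_k=\sum_{i=1}^kX_i^2 .$$
When $\langle S\rangle_\infty=\infty$ a.s., define for $n>0$
$$\nu(n)=\inf\{k\ge0:\langle S\rangle_{k+1}\ge n\},\qquad
S'_{\nu(n)}=S_{\nu(n)}+\lambda X_{\nu(n)+1},$$
where $\lambda\in(0,1]$ solves
$\langle S\rangle_{\nu(n)}+\lambda^2\sigma^2_{\nu(n)}=n$. Thus $S'_{\nu(n)}$ is
the sum of the $X_k$ with the predictable weights $1,\dots,1,\lambda,0,0,\dots$

Stopping gives a rate in the central limit theorem without any law of large
numbers for the conditional variances. For bounded differences, Ibragimov
\cite{Ib} proved that both stopped sums, divided by $\sqrt n$, are within
$O(n^{-1/4})$ of $\Phi$ in the Kolmogorov distance. Ouchti \cite{Ou} replaced
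boundedness by $\E(|X_k|^3|\F_{k-1})\le Y_{k-1}\sigma_{k-1}^2$, with $(Y_k)$
adapted and nondecreasing, at the price of a factor
$(\E Y_{\nu(n)}^4)^{1/4}$. For constant $Y_k$ the rate for $S_{\nu(n)}$ is now
known to be $n^{-1/2}\log n$; see El Machkouri and Ouchti \cite{EO} and Fan
\cite[Corollary 2.1]{Fa}. By an example of Bolthausen \cite{Bo}, the logarithm
is needed even for bounded differences. It disappears under further assumptions
on the conditional third moments \cite{Bo,WMSF}.

For a continuous martingale there is no error at all. By the theorem of Dambis,
Dubins and Schwarz \cite[Chapter V]{RY}, stopping when the quadratic variation
reaches $n$ gives an exactly normal variable, and letting $n$ vary gives a
Brownian motion. Moreover, this rule looks only at the path, so it can be used
by an observer who does not know the law. The usual substitute in discrete time
is the Skorokhod embedding \cite[Appendix I]{HH}. For bounded differences it
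does give a randomized stopping time at which $S$ is within $O(1)$ of a normal
variable, but it requires every conditional law of the sequence.

We show that both features of the continuous case, exactness and independence
of the law, hold in discrete time when a predictable bound on the differences
is known. If the weights $1,\dots,1,\lambda,0,\dots$ are replaced by weights
which fall to zero in a suitable way, the sum is \emph{exactly normal for all
such martingales at once} (Theorem \ref{t1}). There is also a single randomized
rule which embeds all martingales with $|X_k|\le M$ in a Brownian motion, up to
an error whose law does not change with time (Theorem \ref{t2}).

The closest earlier work is Eldan's Skorokhod embedding \cite{El}. There a
density is multiplied by infinitesimal affine factors, so that its mean follows
a Brownian motion, and the duration is bounded by the Brascamp--Lieb
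inequality. We take both ideas from that paper; discrete affine factors appear
in \cite{CE}. With jumps, the factors can be negative, and the duration is no
longer deterministic. Most of the proof of Theorem \ref{t1} deals with these
two points. Products of affine factors are also the basis of McLeish's proof of
the central limit theorem \cite{Mc} and of testing by betting \cite{SV}. Recent
work on betting gives tests for a bounded mean which are valid in finite
samples and asymptotically as efficient as Gaussian tests \cite{MR}, and
randomized intervals with exact coverage for independent data \cite{LO}. We
know of no earlier form of Theorem \ref{t1} or Theorem \ref{t2}.

\section{Main results}

The letters $C$ and $c$ denote positive absolute constants, which we have not
tried to optimize. Our hypothesis is the following.
\begin{itemize}
\item[(H)] $(Y_k)_{k\ge0}$ is positive, adapted and nondecreasing, and almost
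surely
$$|X_k|\le Y_{k-1}\ \text{ for all }k\ge1,\qquad
\sum_{k\ge0}\sigma_k^2/Y_k^2=\infty .$$
\end{itemize}
The \emph{observations up to time $k$} are $Y_0,X_1,Y_1,\dots,X_k,Y_k$. A
stopping time $\tau$ and weights $(\gamma_k)$ are called \emph{law-free} if
$1_{\{\tau=k\}}$ and $\gamma_{k+1}$ are fixed Borel functions of the
observations up to time $k$. In particular they use neither the conditional
variances nor any additional randomness.

\begin{theorem}\label{t1}
For every $n>0$ there are a law-free stopping time $\tau=\tau(n)$ and law-free
weights $\gamma_k\in(0,1]$, with $\gamma_k=1$ for $k\le\tau$, which have the
following properties whenever {\rm(H)} holds. The time $\tau$ is finite a.s.,
the series $Z=\sum_{k\ge1}\gamma_kX_k$ converges a.s.\ and in $L^2$, and
\begin{equation}\label{exact}
\PP(Z\le x\sqrt n)=\Phi(x)\qquad\text{for all }x\in\R .
\end{equation}
Furthermore, with $a_n=(\E Y_\tau^2)^{1/2}$,
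\begin{gather}
\PP\bigl(|Z-S_\tau|\ge rY_\tau\,\big|\,\F_\tau\bigr)\le Ce^{-c\sqrt r}
\quad\text{a.s., for all }r\ge0,\label{tail}\\
[S]_\tau\le3n\quad\text{a.s.},\label{sure}\\
\E\bigl|[S]_\tau-n\bigr|+\E\bigl|\langle S\rangle_\tau-n\bigr|
\le Ca_n\sqrt n.\label{time}
\end{gather}
The conditional law of $Z$ given $\F_\tau$ is an explicit function of the
observations up to time $\tau$.
\end{theorem}

By the last assertion, an observer who accepts randomization need not look
beyond $\tau$. One draw from this conditional law satisfies \eqref{exact} and
\eqref{tail}. For constant $Y_k$ we obtain the rate of the independent case
under Ibragimov's assumptions.

\begin{cor}\label{c1}
Suppose that $|X_k|\le M$ for all $k$ and $\sum\sigma_k^2=\infty$ a.s., and
take $Y_k=M$. Then $\E|\langle S\rangle_\tau-n|\le CM\sqrt n$ and
\begin{equation}\label{BE}
\sup_{x\in\R}\bigl|\PP(S_\tau\le x\sqrt n)-\Phi(x)\bigr|\le\frac{CM}{\sqrt n}.
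\end{equation}
\end{cor}

No stopping time can improve the order in \eqref{BE}, since $S$ may be integer
valued.

The next theorem concerns the whole path. Let $\theta$ denote the exit time of
a standard Brownian motion from $(-1,1)$, so that $\E\theta=1$ and
$\operatorname{Var}\theta=2/3$.

\begin{theorem}\label{t2}
For every $M>0$ there is a Markov kernel $x\mapsto\pi^x$ from
$[-M,M]^{\mathbb N}$ to $C[0,\infty)\times[0,\infty)$ with the following
property. Let $X=(X_k)$ be any martingale difference sequence with
$|X_k|\le M$. Using independent randomness, draw $(B,T_0)$ from $\pi^X$, and
put
\begin{equation}\label{Tk}
T_k=\inf\bigl\{t\ge T_{k-1}:\ B(t)-B(s)=X_k\text{ for some }
s\in[T_{k-1},t]\bigr\}.
\end{equation}
Then:
\begin{itemize}
\item[\rm(i)] $B$ is a standard Brownian motion, and $T_0$ is exponential with
mean $2M^2$;
\item[\rm(ii)] for each $k\ge0$, the error $B(T_k)-S_k$ is independent of
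$\F_k$ and has the density $(2M)^{-1}e^{-|y|/M}$;
\item[\rm(iii)] for each $k\ge1$, given $\F_k$ and $T_0,\dots,T_{k-1}$, the
increment $T_k-T_{k-1}$ has the law of $\theta$ multiplied by $X_k^2$.
\end{itemize}
Consequently, for all $N\ge1$ and $r\ge0$,
$$\PP\Bigl(\max_{1\le k\le N}|B(T_k)-S_k|>M(\log N+r)\Bigr)\le e^{-r},\qquad
\E\bigl(T_N-T_0-[S]_N\bigr)^2=\frac23\sum_{k=1}^N\E X_k^4 .$$
\end{theorem}

The kernel uses the whole sequence $X$. If sampling ends at a stopping time,
one applies it to the observed differences followed by zeros.

Our last result shows that two limitations of these theorems cannot be removed.
The order $\sqrt n$ in \eqref{time} is forced by \eqref{BE}, even for stopping
times that use the law. Also, the bound on $|X_k|$ cannot be weakened to the
third moment condition of \cite{Ou}.

\begin{theorem}\label{t3}
{\rm(a)} For every $A>0$ there is $c_A>0$ such that, for every large integer
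$n$, some martingale difference sequence with $|X_k|\le2$ and $\sigma_k^2=1$
has the following property. Every finite stopping time $\tau$ with
$\sup_x|\PP(S_\tau\le x\sqrt n)-\Phi(x)|\le A/\sqrt n$ satisfies
$\E|\langle S\rangle_\tau-n|\ge c_A\sqrt n$.

{\rm(b)} Let $Z=\Psi(U,X_1,X_2,\dots)$, where $\Psi$ is a measurable map and
$U$ is uniform on $[0,1]$ and independent of $(X_k)$. Suppose that $Z$ has the
same law for all martingale difference sequences with $\sigma_k^2=1$ and
$\E(|X_k|^3|\F_{k-1})\le2$. Then $Z$ is independent of $(X_k)$ when the $X_k$
are independent symmetric signs.
\end{theorem}

\noindent{\bf Example.} Let $X_k=A_{k-1}\zeta_k$. Here $(A_k)$ is adapted and
square integrable with $\sum A_k^2=\infty$ a.s., and the $\zeta_k$ are
martingale differences with $|\zeta_k|\le1$ and
$\E(\zeta_k^2|\F_{k-1})\ge\alpha>0$. Put $Y_k=\max(1,|A_0|,\dots,|A_k|)$.
Either $(Y_k)$ is bounded or $Y_k=|A_k|$ infinitely often, so (H) holds.

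This covers the autoregression $A_0=0$, $A_k=\beta A_{k-1}+\zeta_k$ for every
real $\beta$, because $\zeta_k^2\le2A_k^2+2\beta^2A_{k-1}^2$ and
$\sum\zeta_k^2=\infty$ a.s. Therefore
$$n^{-1/2}\sum_{k\ge1}\gamma_kA_{k-1}(A_k-\beta A_{k-1})$$
is exactly standard normal, whatever the law of the noise. The weights are
computed from the data and from the value $\beta$ under test. This is an exact
counterpart of the asymptotically normal statistic of Lai and Siegmund
\cite{LS}.

\section{Proof of Theorem \ref{t1}}

We use two known inequalities. Let $f$ be a log-concave probability density on
an interval $I$, with mean $m$ and variance $v$. By \cite[Lemma 5.7]{LV},
\begin{equation}\label{LV}
\int_{|y-m|>t}f(y)\,dy\le\exp(1-t/\sqrt v),\qquad t\ge0 .
\end{equation}
If $f$ is positive and smooth on $I$, and $A=-(\log f)''>0$ there, the
Brascamp--Lieb inequality \cite{BL} gives
\begin{equation}\label{BL}
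v\le\int_I\frac{f(y)}{A(y)}\,dy .
\end{equation}
Also, the variables $X_k^2/Y_{k-1}^2$ lie in $[0,1]$. So (H) and L\'evy's
conditional Borel--Cantelli lemma imply
\begin{equation}\label{div}
\sum_{k\ge1}X_k^2/Y_{k-1}^2=\infty\quad\text{a.s.}
\end{equation}

\subsection{Construction of the stopping time and the weights}

Let $p_0$ be the centred normal density of variance $n$. We shall define
\begin{equation}\label{update}
p_{k+1}(y)=p_k(y)\bigl(1+X_{k+1}g_k(y)\bigr),
\end{equation}
where the function $g_k$ is determined by the observations up to time $k$ and
satisfies
\begin{equation}\label{g}
\int g_kp_k\,dy=0,\qquad\int y\,g_kp_k\,dy=\gamma_{k+1},\qquad
|g_k|\le\frac1{2Y_k}.
\end{equation}
It will turn out that $p_k$ is the conditional density of $Z$ given $\F_k$.

\medskip\noindent\emph{First stage.} Here the density is changed only inside a
window $I$, an interval of length at most $2\ell$. We write $w$ for the mass of
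$I$ under the current density $p$, and $m$, $v$ for the mean and variance of
$p1_I/w$. Put $K=2^{15}$ and start from
$$\ell=\ell_*=\max(n/Y_0,\,KY_0),\qquad I=[-\ell_*,\ell_*].$$
At time $k=0,1,\dots$ do the following.
\begin{enumerate}
\item As long as $\ell>KY_k$ and $v<16\ell Y_k$, make a \emph{cut}: halve
$\ell$, then replace $I$ by $I\cap[m-\ell,m+\ell]$, then recompute $w,m,v$.
This ends after finitely many cuts. Call the resulting values
$\ell_k,I_k,w_k,m_k,v_k$.
\item If $\ell_k\le KY_k$, put $\tau=k$ and pass to the second stage.
\item Otherwise put $\gamma_{k+1}=1$ and apply \eqref{update} with
$$g_k(y)=\frac{y-m_k}{w_kv_k}\,1_{I_k}(y).$$
\end{enumerate}
The windows are nested. They are nondegenerate, since $m$ is always interior to
$I$. By steps 1 and 2,
\begin{equation}\label{v}
v_k\ge16\ell_kY_k\ge16KY_k^2\qquad(k<\tau).
\end{equation}

\noindent\emph{Second stage.} For $k\ge\tau$, let $\mu_k$ be the median of
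$p_k$, and put
$$d_k=\int|y-\mu_k|\,p_k\,dy,\qquad
g_k(y)=\frac{\sgn(y-\mu_k)}{\max(2Y_k,d_k)},\qquad
\gamma_{k+1}=\min\Bigl(1,\frac{d_k}{2Y_k}\Bigr).$$

The two identities in \eqref{g} hold in both stages, and the bound on $g_k$ is
clear in the second. For the first stage it comes from the next lemma. The
\emph{size} of a cut made at time $k$ is $\rho=\ell/Y_k$, where $\ell$ is the
value after halving. We count the initial restriction to $[-\ell_*,\ell_*]$ as
a cut of size $\ell_*/Y_0$.

\begin{lemma}\label{l1}
A cut of size $\rho$ removes from the window a mass at most
$\exp(1-\sqrt{\rho/32})$. Throughout the first stage, the density is positive
on $\R$ and log-concave on the window, and $w\ge1/2$. For $k<\tau$ we have
$|g_k|\le1/(4Y_k)$.
\end{lemma}

\begin{proof}
We use induction on the successive operations. For the initial cut, the first
claim follows from \eqref{LV} and $n\le\ell_*Y_0$. Before any other cut we have
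$v<32\ell Y_k$, where $\ell$ is the value after halving. Hence
$\ell/\sqrt v\ge\sqrt{\rho/32}$, and \eqref{LV} applies again.

An update \eqref{update} of the first stage preserves the mass of the window
and leaves the density unchanged outside it. So $1-w$ is the sum of the masses
removed so far. Every size exceeds $K/2$. Since $(Y_k)$ is nondecreasing, each
size is at most half the preceding one. Thus
$$1-w\le\sum_{j\ge0}\exp\bigl(1-\sqrt{2^jK/64}\bigr)\le\frac12 .$$
For $k<\tau$, \eqref{v} now gives $|g_k|\le2\ell_k/(w_kv_k)\le1/(4Y_k)$.
Therefore $p_{k+1}$ is positive. On $I_k$ it is the product of $p_k$ and a
positive affine function, and so it is log-concave there.
\end{proof}

By \eqref{update} and \eqref{g}, each $p_k$ is a probability density with
$p_k\le(3/2)^kp_0$. The update is affine in $X_{k+1}$, so $(p_k(y))_k$ is a
martingale for each $y$, whatever the law of the differences. Hence
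$\int hp_k\,dy$ is a martingale whenever $\int|h|p_0\,dy<\infty$. In particular
\begin{equation}\label{Zk}
Z_k:=\int y\,p_k\,dy=\sum_{i=1}^k\gamma_iX_i,\qquad
\E Z_k^2\le\E\int y^2p_k\,dy=n .
\end{equation}

\subsection{Proof of the inequality \eqref{sure}}

For finite $j$ with $1\le j\le\tau$, put
$$b_j=\frac{X_j}{w_{j-1}v_{j-1}},\qquad h_j=\frac{Y_{j-1}}{\sqrt{v_{j-1}}},
\qquad U_j=\Bigl(\frac1n+\sum_{i=1}^jb_i^2\Bigr)^{-1},\qquad
\Delta_j=U_{j-1}-U_j,$$
with $U_0=n$. Then $\sum_j\Delta_j\le n$ and
\begin{equation}\label{Delta}
\Delta_j=b_j^2U_{j-1}U_j=\frac{b_j^2U_{j-1}^2}{1+b_j^2U_{j-1}} .
\end{equation}
From \eqref{v} and $1/2\le w_{j-1}\le1$ we get
\begin{equation}\label{h}
h_j\le\frac1{4\sqrt K},\qquad|b_j|\sqrt{v_{j-1}}\le2h_j,\qquad
b_j^2v_{j-1}\le h_j,\qquad X_j^2\le b_j^2v_{j-1}^2 .
\end{equation}

Let $k\le\tau$. On $I_k$ we have $p_k=p_0\prod_{j\le k}(1+u_j)$, where
$u_j(y)=b_j(y-m_{j-1})$ and $|u_j|\le1/4$. Hence, on $I_k$,
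\begin{equation}\label{A}
A_k(y):=-(\log p_k)''(y)=\frac1n+\sum_{j=1}^k\frac{b_j^2}{(1+u_j(y))^2}
\ge\frac{16}{25\,U_k}.
\end{equation}
Put $e_k=\max(v_k/U_k-1,\,0)$. By \eqref{BL} and \eqref{A}, $e_k\le9/16$.

The last expression in \eqref{Delta} is nondecreasing in $U_{j-1}$, and
$U_{j-1}\ge v_{j-1}/(1+e_{j-1})$. It follows that
$$\Delta_j\ge\frac{b_j^2v_{j-1}^2}{(1+e_{j-1})^2(1+b_j^2v_{j-1})}.$$
With \eqref{h}, this gives
\begin{equation}\label{step}
X_j^2\le\Delta_j(1+e_{j-1})^2(1+h_j)\le\Delta_j(1+3e_{j-1}+3h_j)\le3\Delta_j .
\end{equation}
Summing over $j\le\tau$ proves \eqref{sure}. Since $Y_k\ge Y_0>0$, \eqref{div}
implies $[S]_\infty=\infty$. Therefore $\tau<\infty$ a.s.

\subsection{Proof of the identity \eqref{exact}}

By \eqref{Zk}, $Z_k$ converges a.s.\ and in $L^2$ to a limit $Z$, and
$\sum\gamma_k^2X_k^2<\infty$ a.s. We show that $p_k$ concentrates at $Z$.

For each $a\in\R$, $D_k(a)=\int|y-a|p_k\,dy$ is a nonnegative martingale. The
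functions $D_k$ are $1$-Lipschitz, so almost surely they converge locally
uniformly. As $D_k(a)\ge|a|-D_k(0)$, their minima converge too. For $k\ge\tau$
the minimum is $d_k$, so $d_k$ has a limit $d$.

On the event $\{d>0\}$ we have $\gamma_{k+1}\ge\min(Y_0,d/4)/Y_k$ for large
$k$. By \eqref{div}, this forces $\sum\gamma_k^2X_k^2=\infty$. Hence $d=0$
a.s., and
$$\int|y-Z_k|\,p_k\,dy\le2d_k\longrightarrow0 .$$

Thus, for bounded continuous $h$, the bounded martingale $\int hp_k\,dy$
converges a.s.\ to $h(Z)$. Consequently
\begin{equation}\label{cond}
\E(h(Z)|\F_k)=\int hp_k\,dy\qquad(k\ge0).
\end{equation}
The case $k=0$ is \eqref{exact}. It also follows that $p_\tau$ is the
conditional density of $Z$ given $\F_\tau$, which is the last assertion of the
theorem. The mean of $p_\tau$ is $Z_\tau=S_\tau$.

\subsection{Proof of the inequality \eqref{tail}}

Let $z=m_\tau$ and $r>2K$, and consider $J=\{y:|y-z|\ge rY_\tau\}$. The length
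of $I_\tau$ is at most $2KY_\tau$, so $J$ is covered by the pieces removed by
the cuts. On each piece, $p_\tau$ equals the density at the moment of removal.

A piece removed by a cut other than the initial one lies in the previous
window. That window contains $z$ and has length at most $4\ell$, where $\ell$
is the value after halving. So the piece can meet $J$ only if
$4\ell\ge rY_\tau$, and then the size of the cut is at least $r/4$. By Lemma
\ref{l1}, the total mass of such pieces is at most
$$\sum_{j\ge0}\exp\bigl(1-\sqrt{2^jr/128}\bigr).$$

A point $y\in J$ outside $[-\ell_*,\ell_*]$ satisfies $|y-z|\le2|y|$. Hence
$|y|\ge t:=\max(\ell_*,rY_\tau/2)$. As $n\le tY_0$, \eqref{LV} bounds the mass
of these points by $\exp(1-\sqrt{t/Y_0})\le\exp(1-\sqrt{r/2})$.

Altogether $\int_Jp_\tau\,dy\le Ce^{-c\sqrt r}$, and after enlarging $C$ this
holds for all $r\ge0$. Integration in $r$ gives $|S_\tau-z|\le CY_\tau$. We may
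therefore replace $z$ by $S_\tau$, at the cost of changing the constants. This
is \eqref{tail}.

\subsection{Proof of the inequality \eqref{time}}

We may assume that $a_n<\infty$. We first show that the mean of $[S]_\tau$ is
close to $n$, so that an upper estimate of $[S]_\tau$ will suffice.

Put $s^2=\E((Z-S_\tau)^2|\F_\tau)$. By orthogonality of martingale increments,
$n=\E[S]_\tau+\E s^2$. By \eqref{tail}, $s\le CY_\tau$. Hence
$\E s^2\le C\,\E(Y_\tau s)\le Ca_n\sqrt n$, that is,
\begin{equation}\label{mean}
0\le n-\E[S]_\tau\le Ca_n\sqrt n .
\end{equation}

\begin{lemma}\label{l2}
We have $\displaystyle\E\sum_{k=1}^\tau\Delta_ke_{k-1}
\le42\,\E\sum_{j=1}^\tau\Delta_jh_j$.
\end{lemma}

\begin{proof}
Use \eqref{A} and $(1+u)^{-2}\ge1-2u$. For $k\le\tau$ and $y\in I_k$ they give
$$\frac1{A_k(y)}-U_k=\frac{U_k}{A_k(y)}\Bigl(\frac1{U_k}-A_k(y)\Bigr)
\le\frac{25}8\,U_k^2\sum_{j=1}^k|b_j|^3\,|y-m_{j-1}| .$$
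On the event $\{j\le\tau\}$, which belongs to $\F_{j-1}$, define
$$N_j=\sup_{k\ge j}\int_{I_{j-1}}|y-m_{j-1}|\,p_k\,dy .$$
Apply \eqref{BL} to $p_k1_{I_k}/w_k$. Since $w_k\ge1/2$ and
$I_k\subset I_{j-1}$ for $j\le k$, we obtain
$$e_k\le7U_k\sum_{j=1}^k|b_j|^3N_j .$$
Now $\sum_{j<k\le\tau}\Delta_kU_{k-1}\le U_j^2$, and $b_j^2U_j^2\le\Delta_j$ by
\eqref{Delta}. Exchanging the order of summation, we find
$$\sum_{k=1}^\tau\Delta_ke_{k-1}\le7\sum_{j=1}^\tau\Delta_j|b_j|N_j .$$

By \eqref{cond}, the integral in the definition of $N_j$ is the conditional
expectation of $|Z-m_{j-1}|1_{I_{j-1}}(Z)$ given $\F_k$. Doob's inequality and
$p_j\le\frac54p_{j-1}$ therefore yield
$$\E(N_j^2|\F_j)\le4\int_{I_{j-1}}(y-m_{j-1})^2p_j\,dy\le5v_{j-1}.$$
By \eqref{h}, $|b_j|\,\E(N_j|\F_j)\le6h_j$. As $\Delta_j$ and $b_j$ are
$\F_j$-measurable, the lemma follows.
\end{proof}

Call an index $j\le\tau$ \emph{fast} if $U_{j-1}>2v_{j-1}$. For such $j$,
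\eqref{Delta} and \eqref{h} give
$$\Delta_j\ge\frac{4b_j^2v_{j-1}^2}{1+2b_j^2v_{j-1}}\ge2X_j^2 .$$
Put
$$G=\sum_{j\text{ fast}}\Delta_j\le n,\qquad
H=3\sum_{j=1}^\tau\Delta_j(e_{j-1}+h_j).$$
Using \eqref{step} for the indices which are not fast, we obtain
\begin{equation}\label{upper}
[S]_\tau\le n-\tfrac12G+H .
\end{equation}

If $j$ is not fast, then
$$\Delta_jh_j\le\frac{\sqrt2\,Y_\tau\Delta_j}{\sqrt{U_{j-1}}}
\le3Y_\tau\bigl(\sqrt{U_{j-1}}-\sqrt{U_j}\bigr).$$
For fast indices we use the first bound in \eqref{h}. Thus
$\sum_j\Delta_jh_j\le3Y_\tau\sqrt n+G/(4\sqrt K)$. Since $\sqrt K\ge129$, Lemma
\ref{l2} gives
\begin{equation}\label{EH}
\E H\le129\,\E\sum_{j=1}^\tau\Delta_jh_j\le387\,a_n\sqrt n+\tfrac14\E G .
\end{equation}

Take expectations in \eqref{upper} and insert \eqref{mean} and \eqref{EH}. This
gives $\E G\le Ca_n\sqrt n$, and then $\E H\le Ca_n\sqrt n$ by \eqref{EH}. By
\eqref{upper} we have $([S]_\tau-n)_+\le H$, so
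$$\E\bigl|[S]_\tau-n\bigr|=2\,\E([S]_\tau-n)_++n-\E[S]_\tau\le Ca_n\sqrt n .$$

Finally, $(X_j^2-\sigma_{j-1}^2)1_{\{j\le\tau\}}$ is a martingale difference
sequence. Therefore \eqref{sure} implies
$$\E\bigl([S]_\tau-\langle S\rangle_\tau\bigr)^2\le\E\sum_{j=1}^\tau X_j^4
\le3n\,a_n^2 .$$
This proves \eqref{time}, and with it Theorem \ref{t1}. \qed

\subsection{Proof of Corollary \ref{c1}}

Only \eqref{BE} remains. By \eqref{tail}, there is an absolute constant $r_0$
such that $\PP(|Z-S_\tau|\le r_0M\,|\,\F_\tau)\ge1/2$. For $t\in\R$ and
integers $j\ge0$, \eqref{exact} then gives
$$\PP\bigl(|S_\tau-t|\le(j+1)M\bigr)\le2\,\PP\bigl(|Z-t|\le(j+1+r_0)M\bigr)
\le\frac{C(j+1)M}{\sqrt n}.$$
If exactly one of the events $\{S_\tau\le t\}$ and $\{Z\le t\}$ occurs, then
$|Z-S_\tau|\ge|S_\tau-t|$. Split according to the integer part $j$ of
$|S_\tau-t|/M$ and apply \eqref{tail} again:
$$|\PP(S_\tau\le t)-\PP(Z\le t)|\le\frac{CM}{\sqrt n}
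\sum_{j\ge0}(j+1)e^{-c\sqrt j}.$$
The series converges, and \eqref{BE} follows. \qed

\section{Proof of Theorem \ref{t2}}

By scaling we may take $M=1$. Let $\mathcal X$ be the set of pairs $(b,t_0)$,
where $t_0\ge0$ and $b\in C[0,\infty)$ is unbounded above and below. It is a
$G_\delta$ set, and hence a Polish space. Let $W$ be the probability on
$\mathcal X$ under which $b$ is a standard Brownian motion and $t_0$ is an
independent exponential variable of mean $2$. Under $W$, the variable $b(t_0)$
has the characteristic function $1/(1+u^2)$, that is, the Laplace density
$\frac12e^{-|y|}$.

\subsection{A deterministic sequence}

Fix $x\in[-1,1]^{\mathbb N}$. Define $t_k$ by \eqref{Tk}, with $(b,t_0,x)$ in
place of $(B,T_0,X)$. These times are finite on $\mathcal X$. Let
$\mathcal H_k$ be the $\sigma$-algebra generated by $t_0,\dots,t_k$ and the
path $b$ stopped at $t_k$.

Suppose that $x_k>0$. Then $t_k$ is the first time at which $b$ exceeds by
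$x_k$ its minimum since $t_{k-1}$. By L\'evy's theorem \cite[Chapter VI]{RY}, a
Brownian motion minus its running minimum is a reflected Brownian motion, and
the depth of the minimum is the corresponding local time at zero. The reflected
motion reaches $1$ at a time distributed as $\theta$, and the local time at
that moment is exponential with mean $1$. The case $x_k<0$ is symmetric, and
the case $x_k=0$ is trivial.

By scaling and the strong Markov property, the following therefore holds under
$W$. The pair $(t_k-t_{k-1},\,b(t_k)-b(t_{k-1}))$ is independent of
$\mathcal H_{k-1}$. Its components have the laws of $x_k^2\theta$ and
$x_k(1-\varepsilon)$, where $\varepsilon$ is exponential with mean $1$.

Put
$$r_k=b(t_k)-\sum_{j=1}^kx_j,\qquad
L_k=\prod_{j=1}^k(1+x_j\sgn r_{j-1})\ge0,\qquad d\pi_k^x=L_k\,dW .$$
Note that $L_k$ is $\mathcal H_{k-1}$-measurable.

\begin{lemma}\label{l3}
For every $k\ge0$, $\pi_k^x$ is a probability measure under which $r_k$ has the
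Laplace density.
\end{lemma}

\begin{proof}
This is true for $k=0$. Suppose it is true for $k-1$. Then
$$\int L_ke^{iur_{k-1}}\,dW=\int_\R(1+x_k\sgn y)\,e^{iuy}\,\tfrac12e^{-|y|}\,dy
=\frac{1+iux_k}{1+u^2}.$$
Under $W$, the increment $r_k-r_{k-1}$ is independent of $\mathcal H_{k-1}$ and
has the law of $-x_k\varepsilon$. Its characteristic function is
$1/(1+iux_k)$. Hence $\int L_ke^{iur_k}\,dW=1/(1+u^2)$, which proves both
claims.
\end{proof}

\subsection{Passage to the martingale}

Let $\pi^x$ be the weak limit of $\pi_k^x$ when it exists, and $\pi^x=W$
otherwise. This is a Markov kernel, and its definition involves no law for $x$.

Now take $x=X$. For a fixed point of $\mathcal X$, the variable $r_{j-1}$
depends only on $X_1,\dots,X_{j-1}$. So $(L_k)$ is a martingale for $(\F_k)$.
By Fubini's theorem and Lemma \ref{l3}, $\int F\,d\pi_k^X$ is a bounded
martingale for every bounded Borel function $F$ on $\mathcal X$.

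Choose compact sets $Q_m\subset\mathcal X$ with $W(Q_m^c)\le4^{-m}$. Doob's
inequality gives
$$\PP\Bigl(\sup_k\pi_k^X(Q_m^c)>2^{-m}\Bigr)\le2^{-m}.$$
By the Borel--Cantelli lemma, the sequence $(\pi_k^X)$ is a.s.\ tight. Apply
the martingale convergence theorem to a countable family of bounded continuous
functions which separates probability measures. It shows that
$\pi_k^X\to\pi^X$ weakly a.s. For bounded continuous $F$ it follows that
$$\E\bigl(F(B,T_0)\,\big|\,\F_k\bigr)
=\E\Bigl(\int F\,d\pi^X\,\Big|\,\F_k\Bigr)=\int F\,d\pi_k^X .$$
Thus $\pi_k^X$ is the conditional law of $(B,T_0)$ given $\F_k$.

The case $k=0$ gives (i), and Lemma \ref{l3} gives (ii). Since $L_k$ is
$\mathcal H_{k-1}$-measurable, $t_k-t_{k-1}$ is still independent of
$\mathcal H_{k-1}$ under $\pi_k^x$, and it still has the law of $x_k^2\theta$.
This gives (iii).

The first consequence follows from (ii) and a union bound. By (iii), the
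variables $T_k-T_{k-1}-X_k^2$ are orthogonal and have second moments
$\frac23\E X_k^4$, which gives the second. \qed

\section{Proof of Theorem \ref{t3}}

\subsection{Proof of (a)}

Following the idea of Bolthausen's example \cite{Bo}, we let the conditional
third moment depend on the position. For $0<\delta<1$ put
$$u(t,x)=\Phi\bigl(x/\sqrt{1+\delta-t}\bigr),\qquad f=u(1,\cdot).$$
On $[0,1]\times\R$ the function $u$ has bounded derivatives of all orders and
satisfies $u_t+\frac12u_{xx}=0$.

Let the $\xi_k$ be independent, equal to $2$ with probability $1/5$ and to
$-1/2$ otherwise. Their first three moments are $0$, $1$ and $3/2$. For
$k\le n$, put $X_k=\xi_k$ if $u_{xxx}((k-1)/n,S_{k-1}/\sqrt n)\ge0$, and
$X_k=-\xi_k$ otherwise. For $k>n$, put $X_k=\xi_k$. Then
$\langle S\rangle_k=k$.

Taylor's formula, applied to the increments of $u(k/n,S_k/\sqrt n)$, gives
$$\sqrt n\Bigl(\E f\Bigl(\frac{S_n}{\sqrt n}\Bigr)-\frac12\Bigr)
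=\frac1{4n}\sum_{k=0}^{n-1}
\E\Bigl|u_{xxx}\Bigl(\frac kn,\frac{S_k}{\sqrt n}\Bigr)\Bigr|
+O_\delta(n^{-1/2}).$$
Let $\eta$ be standard normal. By the central limit theorem for martingale
arrays \cite{HH} and bounded convergence, the right side tends to
$$\Lambda(\delta)=\frac14\int_0^1\E|u_{xxx}(t,\sqrt t\,\eta)|\,dt .$$
Write $s=1+\delta-t$, so that $u_{xxx}(t,x)=s^{-3/2}\Phi'''(x/\sqrt s)$. For
$t\ge1/2$ the density of $\sqrt t\,\eta$ is at least $c$ on
$[-\sqrt s,\sqrt s]$, so the integrand is at least $c/s$. Hence
$\Lambda(\delta)\to\infty$ as $\delta\to0$. Fix $\delta$ with
$\Lambda(\delta)\ge A+2$.

Let $\tau$ be as in the statement; we may assume $\E\tau<\infty$. Since $f$
increases from $0$ to $1$ and $\E f(\eta)=1/2$, integration by parts gives
$|\E f(S_\tau/\sqrt n)-1/2|\le A/\sqrt n$. Expand both $f(S_n/\sqrt n)$ and
$f(S_\tau/\sqrt n)$ to second order at $S_{\tau\wedge n}/\sqrt n$. The linear
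terms have mean zero by optional stopping. For large $n$ we obtain
$$\frac1{\sqrt n}\le\E f\Bigl(\frac{S_n}{\sqrt n}\Bigr)
-\E f\Bigl(\frac{S_\tau}{\sqrt n}\Bigr)
\le\frac{\|f''\|_\infty}{2n}\,\E|\tau-n| .$$
This proves (a) with $c_A=2/\|f''\|_\infty$.

\subsection{Proof of (b)}

Let $\mathcal P$ be the set of finitely supported laws with mean $0$, variance
$1$ and third absolute moment less than $2$. Let the $\xi_j$ now be independent
symmetric signs, independent of $U$. Fix a bounded measurable function $h$, an
integer $k\ge0$ and signs $x_1,\dots,x_k$. Put
$$V(x)=\E\,h\bigl(\Psi(U,x_1,\dots,x_k,x,\xi_{k+2},\xi_{k+3},\dots)\bigr),
\qquad x\in\R .$$
Modify the sequence of signs in one place: if its first $k$ terms are
$x_1,\dots,x_k$, draw the next term from a law $\mu\in\mathcal P$. By
hypothesis this does not change $\E h(Z)$. Hence $\int V\,d\mu$ is the same for
all $\mu\in\mathcal P$.

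Any four distinct real numbers are atoms of some $\mu\in\mathcal P$. Indeed,
give a small equal mass to them and to their opposites, and share the remaining
mass equally between two points $\pm a$, with $a$ close to $1$ chosen to make
the variance $1$. The third divided difference at the four numbers is a signed
measure which annihilates $1$, $x$ and $x^2$. Adding a small multiple of it to
$\mu$ gives another element of $\mathcal P$, so it annihilates $V$ as well.

Thus $V$ is a polynomial of degree at most two. Being bounded, it is constant,
and in particular $V(1)=V(-1)$. For independent signs, this says that
$\E(h(Z)|X_1,\dots,X_{k+1})$ does not depend on $X_{k+1}$. By induction on $k$,
all these conditional expectations equal $\E h(Z)$. Therefore $Z$ is
independent of $(X_k)$. \qed

\end{document}
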